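# THE FIXED CHARGE PROBLEM WITH ONE REDUCED CHARGE: WHEN ENUMERATION IS NEARLY OPTIMAL UNDER SETH

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Hirsch and Dantzig showed that a non-degenerate fixed charge problem with equal charges is a linear program, and that any fixed charge problem with a finite minimum can be solved by examining extreme points. With $m$ equations and $n$ variables there are at most $n^m$ of these.

Assuming the Strong Exponential Time Hypothesis (SETH), we show that reducing a single charge makes this enumeration nearly optimal. For every $\varepsilon>0$ and every large fixed $m$, the non-degenerate problem cannot then be solved exactly in time $n^{(1-\varepsilon)m}$. This holds even for network flows, with parallel arcs, and with a number of side constraints that depends only on $\varepsilon$. Conversely, for any fixed number of side constraints we give an algorithm that saves a constant fraction of the exponent.

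## STATEMENT OF PROBLEM

Let $Q,P_1,\dots,P_n$ be rational vectors with $m$ components, and let $X$ be the set of solutions of

$$\sum_{j=1}^n x_jP_j=Q,\qquad x\ge 0. \tag{1}$$

Write $\delta(u)=1$ for $u>0$ and $\delta(0)=0$. The fixed charge problem asks for the minimum over $X$ of

$$\phi(x)=\sum_j a_jx_j+\sum_j\beta_j\,\delta(x_j),\qquad \beta_j\ge0. \tag{2}$$

In the generalized problem the variables are divided into blocks of equal size, and one charge is paid for each block that contains a positive variable. We assume throughout that $X$ is non-empty and that $\phi$ is bounded below on it. The system (1) is *non-degenerate* if $Q$ is not in the span of fewer than $m$ columns.

Hirsch and Dantzig [Ref. 10] proved two theorems. The *extreme point theorem* says that both problems have an optimal extreme point. The *equal charge theorem* says that, if the system is non-degenerate and the charges in (2) are equal, then any extreme point minimizing the linear cost is optimal. They had no efficient method for unequal charges, and remarked that blocks admit no easy analogue of the equal charge theorem.

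For fixed $m$ the two theorems give very different running times. A linear program takes $O(n)$ operations [Ref. 13], while enumeration takes $O(n^m)$. We ask how far the first bound extends and when the second can be improved.

If $p$ charges are *raised* above the common value in a non-degenerate problem, then $2^p$ linear programs suffice. For each subset of these $p$ variables, set the rest of the $p$ to zero and find an extreme point of least linear cost. For the subset used by an optimal extreme point, the point found has no greater linear cost and no greater total charge. We shall see that *reducing* even one charge has a quite different effect.

Call (1) a *generalized network with $h$ side constraints* if, after at most $h$ equations are deleted, each column has at most two non-zero entries. The machine loading example of [Ref. 10] has this form with $h=0$. The network is *ordinary* if each remaining column has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. Parallel arcs and loops are allowed. Such systems arise when each step of a process can be carried out in many ways and a few balances of material couple the steps.

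We write $O^*(n^e)$ for $O(n^e(L+\log n)^{c})$, where $L$ is the greatest binary length of an input number and the constants may depend on $m$. The lower bounds use the following hypothesis.

**SETH.** For each $\gamma>0$ there is a $w$ such that satisfiability of formulas with $N$ variables and clauses of at most $w$ literals cannot be decided in time $O(2^{(1-\gamma)N})$.

Theorem 1 gives an algorithm with exponent $(1-2^{-3h-8})m$. Theorem 2 shows that, under SETH, the fraction saved must tend to zero as $h$ and $m$ grow, even for non-degenerate problems with one reduced charge. Theorem 3 gives the same bound for equal charges on blocks of two variables. Theorem 4 treats the case in which $m$ is proportional to $n$.

Methods that search the extreme points go back to Murty [Ref. 14]. Chandrasekaran, Kabadi and Murty [Ref. 5] proved it NP-complete to recognize degeneracy, or to decide whether some extreme point has a prescribed objective value. Such results do not determine the exponent.

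For the related problem of sparse combinations in fixed dimension, Har-Peled, Indyk and Mahabadi [Ref. 9] gave a reduction from $k$-SUM. This can support an exponent of only about $m/2$. Larger exponents were obtained by conjecturing that affine degeneracy testing, itself a problem about dense systems in fixed dimension, needs nearly exhaustive search [Ref. 4, 9]. The bounds of Gupte and Vaikuntanathan [Ref. 8] concern sparse regression with a residual error, where the number of equations is not tied to the sparsity. We know of no earlier bound of the form $n^{(1-\varepsilon)m}$ under SETH for the fixed charge problem, even with an unrestricted matrix.

Our proof packs many bits into one integer and then guesses the value of a sum of products. This device is due to Williams [Ref. 17] and Chen [Ref. 7]. Saha, Xu and Ye [Ref. 16] used class field towers to make it work for inner products in arbitrarily slowly growing dimension. Lemma 1 is a version of their idea for longer products. The additional difficulty here is that nearly every equation must account for a separate factor $n$ in the running time. Only a vanishing fraction of the equations can therefore be spent on checking the formula.

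## SOLUTION WITH FEW SIDE CONSTRAINTS

**Theorem 1.** For fixed $m\ge2$ and $h\ge0$, the fixed charge problem and the generalized problem on a generalized network with $h$ side constraints can be solved in time

$$O^*\big(n^{(1-2^{-3h-8})m}\big).$$

**Proof.** Every basis can be cut into two large parts that share few rows. Feasibility and cost are then decided by signs of inner products between the parts, in a dimension that depends on $h$ but not on $m$. Standard multi-level range searching finds a suitable pair of parts without trying all pairs.

Delete redundant equations, so that the matrix has rank $m$. If at most one equation remains, inspect the columns one at a time. Otherwise it suffices to decide, given $t$, whether some basic feasible solution has $\phi\le t$. The values of $\phi$ at such solutions are rationals of length $O(L)$, so bisection then finds the minimum.

*Cutting a basis.* We claim that the columns of any basis $B$ can be divided into $B_1,B_2$, and the rows into $U_1,U_2,Z$, so that

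$$|B_1|,|B_2|\le \tfrac56m,\qquad |Z|\le3h+2,\qquad B_1\text{ vanishes on }U_2,\qquad B_2\text{ vanishes on }U_1. \tag{3}$$

If $m\le3h+2$, put all rows in $Z$ and divide the columns as evenly as possible.

Otherwise, note that deleting the side rows lowers the rank by at most $h$. Set aside at most $h$ columns so that the others are independent on the network rows. Regard these others as edges or loops of a graph whose vertices are the network rows. By independence, each component has at most one cycle. Open each cycle by moving one end of one of its edges to a new leaf. Choose a root in each resulting tree and treat these roots as one vertex.

There are at least $\mu=\lceil m/3\rceil$ edges. Take a deepest vertex with at least $\mu$ edges below it. Each branch below this vertex has at most $\mu$ edges. Collect branches, component by component, until at least $\mu$ edges have been collected. Let these form $B_1$, and let all other columns form $B_2$. Then $\mu\le|B_1|\le2\mu-1$, which gives the size bounds.

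At most one component is divided. In it, only the branching vertex and the vertex where the cycle was opened can meet both collected and uncollected edges. Let $Z$ consist of these two rows, the side rows, and the at most $2h$ network rows met by the columns set aside. Let $U_1$ be the other rows met by $B_1$, and let $U_2$ be the rest. This proves (3).

*Inner products.* Try every partition $U_1,U_2,Z$ and every pair of sizes $m_1+m_2=m$ allowed by (3). There are boundedly many. Form two lists: all $m_1$-tuples $B_1$ of columns vanishing on $U_2$, and all $m_2$-tuples $B_2$ of columns vanishing on $U_1$.

Expand $\det B$ by Laplace's rule along $B_1$. A non-zero term must assign to $B_1$ all rows of $U_1$ and none of $U_2$. Hence $\det B$ is a sum of at most $2^{|Z|}$ products $f(B_1)g(B_2)$.

Write $Q$ as its part on $U_1$ plus the remainder. The same expansion then expresses each numerator in Cramer's rule by at most $2^{|Z|+1}$ such products. Treating the cost row as one more row of $Z$, it expresses

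$$\det\begin{pmatrix}B&Q\\ a_B&0\end{pmatrix}=-(\det B)\,a_BB^{-1}Q$$

by at most $2^{|Z|+2}$ products.

Next try every choice of signs, consistent with feasibility, for $\det B\neq0$ and for the Cramer numerators. For the generalized problem, also prescribe the sign of the difference of block numbers for each pair of positions in $B$. Once these signs are fixed, the total charge is the sum of the charges at a fixed set of positions. It is thus a function of $B_1$ plus a function of $B_2$. So $(\phi-t)\det B$ is a sum of at most $2^{|Z|+3}$ products, and we prescribe its sign as well.

Put $d=2^{3h+5}$. We must now find a pair $(B_1,B_2)$ passing $O(m^2)$ tests, each of which prescribes the sign of an inner product $\langle f(B_1),g(B_2)\rangle$ in dimension $d$. Scale the vectors to be integral. Each test is then equivalent to one or two strict inequalities $\langle \pm f,g\rangle>\tau$ with $\tau$ not an integer. Let $q$ be the number of these inequalities.

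For each inequality, a member of the first list defines a half-space and a member of the second defines a point. No such point lies on a bounding hyperplane. Varying $\tau$ slightly makes the hyperplanes distinct. An inequality with $f=0$ is decided outright.

*Searching.* We use the cutting theorem [Ref. 6]. There is a constant $C=C(d)$ with the following property. For fixed $\rho>1$ and any $s$ hyperplanes in $\mathbb R^d$, one can construct in linear time at most $C\rho^d$ closed, possibly unbounded simplices that cover $\mathbb R^d$, such that the interior of each meets at most $s/\rho$ of the hyperplanes.

Take $\rho=2C$. For $s$ members of the first list, cut the hyperplanes of the last inequality. For each simplex, build two search structures recursively:

- one with $q-1$ inequalities, for the members that satisfy the last inequality throughout its interior;
- one with $q$ inequalities, for the members whose hyperplane meets its interior.

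When no inequalities remain, store any one member. The construction time satisfies

$$S_q(s)\le C\rho^d\big(S_q(s/\rho)+S_{q-1}(s)+O^*(s)\big).$$

Since $C\rho^d/\rho^{d+1}=1/2$, we have $S_q(s)=O^*(s^{d+1})$. A query locates its point in one simplex and consults the two structures there. It takes $O((1+\log s)^q)$ steps.

Divide the first list into batches of size $s=\lceil n^{m/(8d)}\rceil$, and query each batch with every member of the second list. Apart from the factors hidden by $O^*$, the time is

$$(n^{m_1}/s+1)(s^{d+1}+n^{m_2})=O\big(n^{23m/24}+n^{m-m/(8d)}\big).$$

Since $8d=2^{3h+8}$, the theorem follows. ∎

## A CODING LEMMA

An *$(R,H)$-expression* is a formal sum of at most $R$ products, each having between $1$ and $H$ factors from $\{0,1\}^\lambda$. Its *vector value* is computed componentwise in $\mathbb Z^\lambda$. Given a map $\psi:\{0,1\}^\lambda\to\mathbb Z$, its *integer value* is obtained by replacing each factor $u$ by $\psi(u)$.

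**Lemma 1.** For every $H$ there is an integer $c$ with the following property. For all $R\ge2$ and $\lambda\ge1$ there is a map $\psi$, with $\psi(0)=0$ and $0\le\psi<R^{c\lambda}$, under which the integer value of an $(R,H)$-expression determines its vector value. Such a map can be found in time $R^{O(\lambda2^\lambda)}$, together with the set $G$ of integer values of the expressions whose vector value is zero.

**Proof.** We need two known facts.

(A) There are a prime $p$ and a constant $D$ such that, for each $d=2,4,8,\dots$, some totally real number field of degree $d$ has discriminant at most $D^d$ and has $p$ completely split.

This is a standard consequence of the theorems of Golod and Shafarevich [Ref. 15, Chapters III and X]. Its use for codes goes back to Lenstra [Ref. 12]. We recall the derivation.

Take a real quadratic field with twelve ramified primes, and a prime $p$ that splits in it. The group of its maximal everywhere unramified pro-2 extension has generator rank $g\ge10$ and relation rank at most $g+2$. Killing the Frobenius elements of the two primes above $p$ leaves a group with generator rank $g'\ge8$ and relation rank at most $g'+4$. A finite 2-group has relation rank greater than $g'^2/4$, so this group is infinite. Its open subgroups give the required fields.

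(B) Embed the ring of integers $\mathcal O$ of such a field in $\mathbb R^d$ by its real embeddings $\sigma$. Its covering radius is then at most $D\sqrt d/2$ [Ref. 2].

Indeed, the dual lattice is the inverse different. Its non-zero elements have norm at least $D^{-d}$ in absolute value, and hence length at least $\sqrt d/D$. The covering radius times the least non-zero length in the dual lattice is at most $d/2$ [Ref. 1].

Now choose a field from (A) with $\lambda\le d\le2\lambda$. Let $\mathfrak p_1,\dots,\mathfrak p_d$ be the primes above $p$, and let $p^e$ be the least power of $p$ exceeding $R$. For each $u\in\{0,1\}^\lambda$, the Chinese remainder theorem gives $\alpha_u\in\mathcal O$ with

$$\alpha_u\equiv u_\ell\pmod{\mathfrak p_\ell^{\,e}},\qquad \ell=1,\dots,\lambda. \tag{4}$$

By (B), we may subtract an element of $p^e\mathcal O$ so that $\sum_\sigma\sigma(\alpha_u)^2\le d(pRD)^2$. We take $\alpha_0=0$.

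Evaluate two expressions with $\alpha_u$ in place of $u$, and let $\xi$ be the difference of the results. At most $2RH$ vectors $u$ occur. Summing over these vectors, we have

$$|\sigma(\xi)|\le2R\Big(1+\sum_u\sigma(\alpha_u)^2\Big)^{H/2}.$$

The inequality of the arithmetic and geometric means now gives

$$|\operatorname{Norm}\xi|\le W^d,\qquad W=2R\big(1+2RH(pRD)^2\big)^{H/2}. \tag{5}$$

Let $p^f$ be the least power of $p$ exceeding $W^d$. Then $p^f\le R^{c\lambda}$ for a suitable $c=c(H)$. Since $\mathcal O/\mathfrak p_1^f\cong\mathbb Z/p^f\mathbb Z$, we may define $\psi(u)$ to be the integer in $[0,p^f)$ congruent to $\alpha_u$ modulo $\mathfrak p_1^f$.

If two expressions have the same integer value, then $\xi\in\mathfrak p_1^f$. Its norm is therefore divisible by $p^f$, and (5) forces $\xi=0$. By (4), the two vector values agree modulo $p^e$. Their components lie between $0$ and $R$, so they are equal.

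To find $\psi$, try all of the at most $R^{c\lambda2^\lambda}$ candidates. For each, generate all attainable pairs (integer value, vector value) by adding one product at a time. There are only $R^{O(\lambda)}$ such pairs. This table tests the candidate and also gives $G$. ∎

## LOWER BOUND THEOREM

**Theorem 2.** Assume SETH. For every $0<\varepsilon<1$ there are $h$ and $m_0$ such that, for each fixed $m\ge m_0$, no algorithm solves the fixed charge problem on ordinary networks with $h$ side constraints in time $O^*(n^{(1-\varepsilon)m})$. This remains true when the system is non-degenerate, $X$ is bounded, $L=O(\log n)$, and

$$\phi(x)=x_n+\delta(x_n)+3\sum_{j<n}\delta(x_j). \tag{6}$$

In a non-degenerate problem, adding the same amount to every charge changes all extreme point values equally. The ratio of the two charges in (6) can therefore be made as close to $1$ as desired.

The idea of the proof is as follows. We distribute the variables of a formula among $k$ stages, each having one arc for every truth assignment to its variables. The stages are joined in series to form $r$ production lines, with $r$ much smaller than $k$. One side constraint for each line makes its flow depend on the arcs used in earlier lines.

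When each stage uses a single arc, a certain linear form becomes a sum of products. By Lemma 1 its value tells whether any clause is violated, and yet it has so few possible values that we can guess it. The reduced charge rewards attaining the guessed value without splitting the flow at any stage.

We now give the details. A *$(w,\Delta)$-formula* has at most $w$ literals in each clause, and each variable occurs in at most $\Delta$ clauses. We may suppose that no clause is empty or repeats a variable. Put $H=w\Delta$.

**Lemma 2.** There is a constant $c_1=c_1(w,\Delta)$ with the following property. Fix $k\ge r\ge2H$. Let $\Phi$ be a $(w,\Delta)$-formula with $N$ variables, $N$ sufficiently large, and put $\nu=\lceil N/(k-H)\rceil$. In time $2^{c_1N(\log r)/r}$ one can construct a polytope $Y$, a linear form $F$, and a set of integers $\mathcal T\subseteq F(Y)$ such that:

(a) $Y$ is defined by $k$ ordinary network equations and $r$ side constraints in $k2^\nu+r$ non-negative variables. All data are integers of length $O(N)$.

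(b) Every point of $Y$ has at least $k+r$ positive components. At the points with exactly $k+r$, which we call *plans*, $F$ is an integer.

(c) $\Phi$ is satisfiable if and only if $F$ takes a value in $\mathcal T$ at some plan.

**Proof.** Constants implied by $O(\cdot)$ in this proof depend only on $w$ and $\Delta$.

*Stages and lines.* Each variable shares a clause with fewer than $H$ others. Assign the variables greedily to *layers* $1,\dots,H$, so that the variables of each clause lie in distinct layers.

Cut each layer into *stages* of $\nu$ variables, with at most one smaller stage in each layer. There are at most $N/\nu+H\le k$ stages. Add unused variables so that there are exactly $k$ stages, each with exactly $\nu$ variables and each within one layer.

In the same way, group the stages into exactly $r$ non-empty *lines*, each within one layer and each having at most $\lceil k/(r-H)\rceil$ stages. If there are too few lines, split some. Since $\nu\le3N/k$ and $\lceil k/(r-H)\rceil\le3k/r$, a line holds at most $9N/r$ variables.

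Write $v(i)\in\{1,\dots,r\}$ for the line of stage $i$. Let $J_i$ be the set of its $2^\nu$ truth assignments, these sets being regarded as disjoint.

*Slots and segments.* The *route* of a clause is the list of the lines containing its variables, in increasing order of layer, followed by the symbol $0$. Each line meets at most $9\Delta N/r$ clauses. We can therefore assign the clauses greedily to $\lceil9w\Delta N/r\rceil$ *slots*, so that clauses in the same slot have no line in common.

The *type* of a slot is the set of stages that hold variables of its clauses. A type contains at most one stage from each line. Put $\lambda=\lceil\frac12\log_2N\rceil$. Sort the slots by type, and add empty slots so that each type fills a whole number of *segments* of $\lambda$ slots. There are at most $2^k$ types, so for large $N$ the total number of slots is

$$b\le\lceil9w\Delta N/r\rceil+2^k\lambda=O(N/r). \tag{7}$$

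*Counting violated clauses.* We define two families of vectors in $\{0,1\}^b$.

For a line $v$, let component $\ell$ of $s_v$ be $1$ exactly when $v$ begins the route of a clause in slot $\ell$.

Next let $j\in J_i$, and let $v$ be either $0$ or a line in a later layer than $i$. Let component $\ell$ of $u_{vj}$ be $1$ exactly when some clause in slot $\ell$ has a variable in stage $i$, the assignment $j$ makes the corresponding literal false, and $v$ immediately follows $v(i)$ on the route of that clause.

Choose one assignment $j(i)\in J_i$ at each stage, and form the componentwise sum of products

$$\sum_{i_1,\dots,i_t} s_{v(i_1)}\;u_{v(i_2),j(i_1)}\cdots u_{v(i_t),j(i_{t-1})}\;u_{0,j(i_t)}. \tag{8}$$

The sum runs over all non-empty sequences of stages in strictly increasing layers.

Suppose a term equals $1$ in slot $\ell$. Then $v(i_1)$ begins the route of a clause in that slot. No other clause in the slot meets a line of this route, so each successive factor refers to the same clause. Hence $i_1,\dots,i_t$ are exactly the stages of its variables, and all its literals are false. Conversely, each violated clause gives exactly one such term. Component $\ell$ of (8) is thus the number of violated clauses in slot $\ell$.

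Now restrict (8) to one segment, and discard the terms that have a factor vanishing on that segment. The remaining terms use only stages of the segment's type, of which there are at most $r$. They form an $(R,H+1)$-expression with

$$R=(r+1)^H. \tag{9}$$

*Coding.* Take $\psi$, $G$ and $c$ from Lemma 1 for $(R,H+1)$-expressions. Since $2^\lambda\le2\sqrt N$, this takes time $2^{o(N)}$.

Give each segment $S$ its own prime $\pi_S>R^{1+c\lambda(H+1)}$, using the smallest primes available. There are $O(N)$ segments and $N\le R^{2\lambda}$, so Chebyshev's estimate gives $\pi_S\le R^{O(\lambda)}$. Consequently

$$M=\prod_S\pi_S\le R^{O(b)}. \tag{10}$$

For $u\in\{0,1\}^b$, let $[u]$ be the integer in $\{1,\dots,M\}$ that is congruent to $\psi(u|_S)$ modulo $\pi_S$ for every segment $S$.

*The network.* Introduce a variable $x_j\ge0$ for each assignment $j$ of each stage, and a variable $y_v\ge0$ for each line. Order the stages of each line, and impose for each stage $i$ the equation

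$$\sum_{j\in J_i}x_j=\begin{cases}y_{v(i)}&\text{if $i$ is first in its line,}\\ \sum_{j\in J_{i'}}x_j&\text{if $i'$ immediately precedes $i$.}\end{cases} \tag{11}$$

These are ordinary network equations. The side constraints are

$$y_v=[s_v]+\sum_j[u_{vj}]\,x_j,\qquad v=1,\dots,r, \tag{12}$$

where $j$ runs over the assignments of the stages in layers earlier than that of $v$. Let $Y$ be the solution set, and put

$$F=\sum_j[u_{0j}]\,x_j.$$

Induction on the layers shows that $Y$ is bounded. By (12), every $y_v$ is positive. By (11), every stage then has a positive variable. So each point has at least $k+r$ positive components.

Equality holds exactly when each stage uses a single assignment $j(i)$. Every choice of assignments determines one such point, with $x_{j(i)}=y_{v(i)}$. Repeated substitution in (12) shows that, at this plan,

$$F=\sum_{i_1,\dots,i_t}[s_{v(i_1)}]\,[u_{v(i_2),j(i_1)}]\cdots[u_{0,j(i_t)}]. \tag{13}$$

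This is a positive integer no greater than $T^*=(k+1)^HM^{H+1}$. We have proved (a) and (b).

Reduce (13) modulo $\pi_S$. The discarded terms vanish, since $\psi(0)=0$. The others give the integer value of the expression belonging to $S$, and this value is less than $\pi_S$. By Lemma 1, the least non-negative residue of $F$ lies in $G$ if and only if no clause in the segment $S$ is violated.

Let $\mathcal T$ consist of the integers in $F(Y)\cap[1,T^*]$ whose residue modulo every $\pi_S$ lies in $G$. Then (c) holds. The interval $F(Y)$ is found by two linear programs, in time $2^{O(N/r)}$. By (7), (9) and (10), we have $T^*\le2^{O(N(\log r)/r)}$, which gives the stated running time. ∎

Non-degeneracy will be obtained by the classical perturbation of the right-hand side.

**Lemma 3.** Suppose that (1) has integer data, that $X$ is non-empty and bounded, and that every point of $X$ has at least $m$ positive components. Then $Q$ can be replaced in polynomial time by a vector $Q'$ such that the new system is non-degenerate and bounded, has the same feasible bases, and has basic solutions within $1/4$ of the old ones in every component. For fixed $m$, the entries of $Q'$ have length $O(L)$.

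**Proof.** An extreme point uses at least $m$ independent columns, so the matrix has rank $m$. Let $A$ be the largest absolute value of an entry of the matrix. Put $E=m!\,A^m$, $\eta=1/(8E)$, and

$$Q'=Q+(\eta,\eta^2,\dots,\eta^m).$$

For a basis $B$, each component of $B^{-1}Q'$ has the form

$$(e_0+e_1\eta+\dots+e_m\eta^m)/\det B.$$

Here the $e_i$ are integers and $e_0/\det B$ is the old component. The numbers $e_1,\dots,e_m$ are not all zero and have absolute value at most $E$. The terms after $e_i\eta^i$ therefore sum to at most $\eta^i/4$ in absolute value.

It follows that the component is non-zero, moves by at most $1/4$, and keeps its sign if $e_0\ne0$. By hypothesis, an old feasible basic solution has no zero basic component. The feasible bases are thus unchanged.

If $Q'$ lay in the span of fewer than $m$ columns, some new basic solution would have a zero basic component. Hence the new system is non-degenerate. Its recession cone is unchanged, so it is bounded. ∎

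**Proof of Theorem 2.** The sparsification lemma [Ref. 3, 11] states that, for each $w$ and $\gamma>0$, there is a $\Delta$ with the following property. Any formula of clause width $w$ in $N$ variables can be written, in time $2^{\gamma N}N^{O(1)}$, as a disjunction of at most $2^{\gamma N}$ $(w,\Delta)$-formulas in the same variables. Apply this lemma and SETH with $\gamma=\varepsilon/5$. We obtain $w$ and $\Delta$ such that

$$(w,\Delta)\text{-satisfiability cannot be decided in time }O(2^{(1-\varepsilon/2)N}). \tag{14}$$

Choose $r\ge2H$ with $c_1(\log r)/r\le\varepsilon/8$, and put $h=r+1$. This choice does not depend on $m$. For large $m$, put $k=m-r-1$ and apply Lemma 2.

For each $T\in\mathcal T$, adjoin to the equations of $Y$ a variable $z\ge0$ and the side constraint

$$2F-z=2T-1. \tag{15}$$

The resulting system has $m$ equations and is bounded. It is feasible because $T\in F(Y)$. Use the objective (6), with $z$ as the last variable.

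A feasible point that does not lie over a plan has at least $k+r+1=m$ positive components other than $z$. Its cost is at least $3m$.

Over a plan, $z=2(F-T)+1$ is odd, and therefore positive. Such a point has exactly $m$ positive components, and its cost is

$$3(m-1)+1+z=3m-1+2(F-T).$$

The minimum is thus $3m-1$ if some plan has $F=T$, and at least $3m$ otherwise.

Apply Lemma 3. By the extreme point theorem, the minimum of the resulting non-degenerate problem is at most $3m-\frac34$ in the first case and at least $3m-\frac14$ in the second. Solving these problems for all $T\in\mathcal T$ therefore decides $\Phi$.

Here $n=k2^\nu+r+1$, so $L=O(N)=O(\log n)$ and $n^m=O(2^{Nm/(k-H)})$. Take $m_0$ so large that $k\ge r$ and $m/(k-H)\le1+\varepsilon/8$ for all $m\ge m_0$. An algorithm with time $O^*(n^{(1-\varepsilon)m})$ would then decide $\Phi$ in time $2^{\theta N}N^{O(1)}$, where

$$\theta=\varepsilon/8+(1-\varepsilon)(1+\varepsilon/8)\le1-3\varepsilon/4. \tag{16}$$

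This contradicts (14). ∎

Let $e(m,h)$ be the infimum of the numbers $e$ for which the fixed charge problem with $m$ equations, on generalized networks with $h$ side constraints, can be solved in time $O^*(n^e)$.

**Corollary.** Assume SETH, and let $h(m)$ be any sequence of non-negative integers. Then

$$\frac{e(m,h(m))}{m}\to1\quad\text{if and only if}\quad h(m)\to\infty .$$

The same holds if only non-degenerate ordinary networks with the objective (6) are admitted.

**Proof.** Enumeration gives $e(m,h)\le m$. If $h(m)\to\infty$, Theorem 2 applies for every $\varepsilon$. Otherwise $h(m)$ is bounded along a subsequence, and Theorem 1 keeps the ratio away from $1$ along it. ∎

## GROUPED CHARGES AND OTHER VARIANTS

The linear cost in (6) can be removed at the price of a different small departure from the equal charge theorem. Case (ii) below gives a quantitative form to the remark of Hirsch and Dantzig about blocks.

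**Theorem 3.** Assume SETH. The lower bound of Theorem 2 holds for each of the following problems, with no linear costs, on ordinary networks with $h=h(\varepsilon)$ side constraints, bounded $X$, and $L=O(\log n)$:

(i) the non-degenerate problem in which two charges equal $1$ and all others equal $2$;

(ii) the non-degenerate generalized problem with blocks of two variables and all charges equal to $1$;

(iii) the problem with all charges equal to $1$, on systems in which every feasible point has at least $m-1$ positive components.

**Proof.** For (i) and (ii), put $k=m-r-2$. Adjoin to $Y$ the constraint (15), a further variable $z'\ge0$, and the network equation

$$z+z'=2. \tag{17}$$

The system is feasible because $T\in F(Y)$. Over a plan, $z$ is odd, so $z=z'=1$ and $F=T$. Any other feasible point has at least $k+r+1$ positive components in $Y$, and at least one of $z,z'$ is positive. In both cases there are at least $m$ positive components.

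For (i), give $z$ and $z'$ the smaller charge. The minimum is $2(k+r)+2$ if some plan has $F=T$, and at least $2(k+r)+3$ otherwise.

For (ii), let $\{z,z'\}$ be one block, and put every other variable in a block with a new variable having an identical column. Every feasible point still has at least $m$ positive components. The minimum is $k+r+1$ if some plan has $F=T$, and at least $k+r+2$ otherwise.

In both cases Lemma 3 makes the system non-degenerate. It preserves the supports of the extreme points, and hence the minimum.

For (iii), put $k=m-r-1$ and adjoin only the equation $F=T$. The minimum is $m-1$ if some plan has $F=T$, and at least $m$ otherwise.

In all three cases $n=\Theta(2^\nu)$, and the calculation (16) applies. ∎

## RELATION TO PROBLEMS WITH MANY EQUATIONS

So far $m$ has been fixed and the number of parallel arcs has grown. The construction also works with boundedly many variables per equation, if logarithmically many side constraints are allowed. The appropriate comparison is then with $\binom nm$, the number of candidate bases.

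**Theorem 4.** Assume SETH. For every $0<\varepsilon<1$ there is a $K$ with the following property. When $m$ is part of the input, no algorithm solves the non-degenerate problem (6), or any one of the problems (i)–(iii), in time

$$\binom nm^{1-\varepsilon}(n+L)^{O(1)},$$

even on bounded ordinary networks with $n\le Km$ and at most $K\log m$ side constraints.

**Proof.** Take $w$ and $\Delta$ as in (14). For large integer constants $\nu_0$ and $C$, carry out the construction of Lemma 2 with

$$k=\lceil N/\nu_0\rceil+H,\qquad r=\lceil C\log_2N\rceil .$$

Then $\nu\le\nu_0$, and $2H\le r\le k\le N$ for large $N$.

Omit the sorting by types, and pad only the last segment, so that $b=O(N/r)$. In place of (9), take $R=(k+1)^H$, which bounds the total number of terms in (8). The proof of (a)–(c) is otherwise unchanged.

The map $\psi$ is still found in time $2^{o(N)}$. By (10), $\log M=O(b\log R)=O(N/C)$. The construction therefore takes time $2^{c_2N/C}$ for large $N$, where $c_2$ depends only on $w$ and $\Delta$.

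Form the problems for $T\in\mathcal T$ as before. Their data have length polynomial in $N$, and

$$m=N/\nu_0+O(\log N),\qquad n\le2^{\nu_0+1}m,\qquad h=r+1=O(\log m).$$

Hence

$$\binom nm\le(4n/m)^m\le2^{(1+3/\nu_0)N}N^{O(1)}.$$

Choose $\nu_0\ge24/\varepsilon$ and $C\ge8c_2/\varepsilon$. The supposed algorithm would again decide $\Phi$ with the exponent (16), contrary to (14). ∎

These bounds concern exact optimization. We have not determined the best exponent for a given number of side constraints, since Theorem 1 saves a fraction exponentially small in $h$ and SETH supplies no rate. We also leave open whether a constant number of side constraints suffices in Theorem 4.
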